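# When Is the Oracle Worth Imitating? Support Geometry and Least Squares Bias in Sparse Time-Series Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle property says that the adaptive LASSO behaves like least squares on the relevant regressors. We ask for which sets of relevant lags this benchmark supports the usual inference. The relevant regressors are $q\le T^{1-\epsilon}$ arbitrary lags of a vector linear process, under a localization condition on its filter and covariances. The innovations are martingale differences with summable cumulants up to a sufficiently high order. We show that the bias of the oracle is controlled by two features of the support: the number $r$ of runs of consecutive lags, and the number $s$ of disagreements between the lag sets of neighbouring series. Up to negligible terms the bias is $O(r/T+sq/T^2)$, and $t$-ratios are asymptotically standard normal if $r=o(T^{1/2})$ and $sq=o(T^{3/2})$. Neither condition can be weakened. For an AR(1) regressor with feedback, the first is necessary for every support containing lag one. The second is necessary in a Gaussian model with only two runs. Consequently, there are designs with coefficients bounded away from zero in which the adaptive LASSO has the oracle property but is not $\sqrt T$-consistent for a coefficient that unrestricted least squares estimates at the $\sqrt T$ rate.

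## 1. INTRODUCTION

This paper concerns inference after variable selection in linear time-series regressions with many lags and possibly non-Gaussian, conditionally heteroskedastic errors.

The usual justification for such inference is the oracle property (Fan and Li 2001, Zou 2006): the penalized estimator is asymptotically equivalent to ordinary least squares (OLS) on the relevant variables. Medeiros and Mendes (2012) state this property for the adaptive LASSO (adaLASSO) when the number $q$ of relevant variables grows with the sample size $T$ and the candidates may include lags of the dependent variable. They conclude that inference can proceed as in the true model. However, selection produces lag sets with holes, and different lag sets for different series. The classical theory of long autoregressions concerns neither. We therefore ask: *for which supports is the oracle itself correctly centred?*

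Under the assumptions of Sections 2 and 3, which allow $q$ to be nearly as large as $T$, the answer depends on the boundary of the support. Each run of consecutive lags contributes $O(1/T)$ to the bias, whatever its length. Each lag that is used for one series and omitted for its neighbour contributes $O(q/T^2)$. All remaining bias is $o(T^{-1/2})$, and examples show that both orders are attained.

This has two consequences. First, the rate conditions of Medeiros and Mendes force $q=o(\sqrt T)$, and in that range their recommendation is correct for all the processes and supports covered here. Second, the oracle property persists far beyond that range, and there it can be harmful. Correctly deleting irrelevant lags can turn an asymptotically normal estimator into one that is not $\sqrt T$-consistent. This differs from the criticism of Leeb and Pötscher (2008), which concerns selection errors when coefficients are small. In Section 4.3 the coefficients are large and the selected model is right.

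For consecutive lags, asymptotic normality goes back to Berk (1974) and Lewis and Reinsel (1985). Gonçalves and Kilian (2007) and Gupta and Seo (2023) allow conditional heteroskedasticity. These papers require at least $q^3/T\to0$. Kock and Callot (2015) prove equivalence with the oracle in Gaussian vector autoregressions. Biases of order $1/T$ in fixed dimension are classical (Shaman and Stine 1988, Stambaugh 1999).

The closest work is Mikusheva and Sølvsten (2024). For iid errors that feed back into otherwise strictly exogenous regressors over finitely many periods, they show that many autocorrelated regressors can bias OLS severely. They express the bias through off-diagonal traces of the projection matrix, and our leading bias term is a population version of theirs. We show that the interior of the support cancels from these traces, that a similar cancellation occurs at every order of the expansion, and that a second-order bias can survive when the leading term is negligible. The proof uses the cumulant formula of Leonov and Shiryaev (1959). It counts free lags in the manner of moment calculations for random Toeplitz matrices (Hammond and Miller 2005, Bryc, Dembo and Jiang 2006).

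Section 2 sets up the model and Section 3 states the general results. Section 4 applies them to two designs and establishes sharpness. Section 5 concludes, and the appendix contains all proofs.

## 2. DEFINITION, NOTATION AND ASSUMPTIONS

Let $z_t=(z_{1t},\dots,z_{Nt})'$. A *site* is a pair $i=(c,k)$ consisting of a series and a lag, and we write $z_t[i]=z_{c,t-k}$. The model is

$$y_t=\theta_0'x_t+u_t,\qquad t=1,\dots,T, \tag{1}$$

where $x_t$ collects $n$ observed candidates $z_t[i]$ with lags $k\ge1$. Given an initial estimator $\theta^*$, the adaLASSO is

$$\hat\theta=\arg\min_\theta\ \|Y-X\theta\|_2^2+\lambda\sum_j w_j|\theta_j|,\qquad w_j=|\theta_j^*|^{-\tau}. \tag{2}$$

Let $S$ be the set of the $q\ge1$ relevant sites and let $S_c=\{k:(c,k)\in S\}$. The corresponding parts of $x_t$, $X$ and $\theta$ are $x_t(1)$, $X(1)$ and $\theta(1)$. Put $\Omega=E[x_t(1)x_t(1)']$ and $\hat\Omega=X(1)'X(1)/T$. The oracle $\hat\theta_{ols}(1)$ is OLS on $X(1)$. Our results on OLS never use that the coefficients on $S$ are non-zero, so they also apply to any non-random superset of the support.

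All objects may depend on $T$. The letter $C$ denotes positive constants that do not.

**Definition (Runs and Mismatch).** The number of runs and the mismatch of $S$ are

$$r=\#\{(c,k)\in S:(c,k+1)\notin S\},\qquad s=\sum_{c=1}^{N-1}|S_c\,\triangle\,S_{c+1}|.$$

An equation of a VAR($p$) has $r=N$ and $s=0$. A single series at lags $1,12,24,\dots$ has $r=q$. Two series with lag lengths $p_1$ and $p_2$ have $r=2$ and $s=|p_1-p_2|$. In every case $r\le q$ and $s\le2q$.

**Assumption (DGP).**

1. $\varepsilon_t=(\varepsilon_{0t},\dots,\varepsilon_{Nt})'$ is a strictly stationary martingale difference sequence for its natural filtration $\mathcal F_t$, and $E\varepsilon_t\varepsilon_t'=I$.
2. $z_{ct}=\sum_{h\ge0}\sum_{c'=1}^N\psi_h(c,c')\varepsilon_{c',t-h}$.
3. $u_t=\sum_{c=0}^Nb_c\varepsilon_{ct}$, with $\sum_c|b_c|\le C$ and $E[u_t^2|\mathcal F_{t-1}]\ge C^{-1}$.

The coordinate $\varepsilon_{0t}$ allows part of the error to stay out of the regressors. The dependent variable may, but need not, be a component of $z_t$.

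Define the matrix $\Psi$, indexed by $\{1,\dots,N\}\times\mathbb Z$, through $z_t[j]=\sum_i\Psi(i,j)\varepsilon_t[i]$. Vectors and matrices indexed by sites are padded with zeros where needed. For such a matrix $A$ and for $v\in\mathbb Z^2$ with $\ell^1$ length $|v|$, define the *envelope* $g_A(v)=\sup_i|A(i+v,i)|$ and the norm

$$\|A\|_*=\sum_vg_A(v)+\Big(\sum_v\min(|v|^2,q)\,g_A(v)^2\Big)^{1/2}.$$

**Assumption (LOC).** $\Psi$ is invertible on $\ell^2$, and $\|\Psi\|_*+\|\Psi^{-1}\|_*+\|\Omega^{-1}\|_*\le C$.

The following conditions are easier to check.

**Proposition 1.**

(a) *Suppose that $|\psi_h(c,c')|\le C(1+h+|c-c'|)^{-\nu}$ for a fixed $\nu>2$, and that the eigenvalues of the spectral density of $z_t$ are at least $C^{-1}$. Then LOC holds for every sequence of sets $S$.*

(b) *LOC is preserved when $\Psi$ or $\Psi^{-1}$ is changed by a filter whose norm $\|\cdot\|_*$ is below a sufficiently small constant.*

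Part (b) admits $q$ autoregressive coefficients of size $\theta_*/q$ at arbitrary lags, for a small constant $\theta_*$. This is the minimal coefficient size in Medeiros and Mendes (2012). When $N$ is bounded, LOC imposes no cross-sectional decay.

The leading bias term is built from

$$\chi_h=E[x_{t+h}(1)'\Omega^{-1}x_t(1)],\qquad B=\sum_{h=1}^T\Big(1-\frac hT\Big)\chi_h\,\Omega^{-1}E[x_{t+h}(1)u_t]. \tag{3}$$

Although $\chi_h$ is the trace of a $q\times q$ matrix, only sites that leave $S$ when shifted contribute to it.

**Proposition 2.** *Assume DGP and LOC. Let $\Gamma(j,i)$ be the coefficient on $z_t[j]$ in the population regression of $z_t[i]$ on $x_t(1)$. Then, for $h\ge1$,*

$$\chi_h=\sum_{j\in S:\ j+(0,h)\notin S}\Gamma\big(j,\,j+(0,h)\big). \tag{4}$$

*Moreover, $\|B\|_2\le C(r+\sqrt q)$.*

## 3. MAIN RESULTS

We first restrict the growth of $q$ and the higher-order dependence of the innovations. For $\ell\ge2$ let

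$$K_\ell=\sum_{v_2,\dots,v_\ell\in\mathbb Z^2}\ \sup_i\big|\operatorname{cum}(\varepsilon_t[i],\varepsilon_t[i+v_2],\dots,\varepsilon_t[i+v_\ell])\big|,$$

where variables with series index outside $\{0,\dots,N\}$ are zero.

**Assumption (REG).** One of the following holds.

- R1. For a fixed $\epsilon\in(0,1)$, $q\le T^{1-\epsilon}$ and $K_\ell\le C$ for $\ell\le4\lceil3/\epsilon\rceil$.
- R2. For fixed $\gamma\ge0$ and $A>16(1+\gamma)$, $q\le T/(\log T)^A$ and $K_\ell\le(C\ell)^{\gamma\ell}$ for all $\ell$.

For bounded $N$, a bound on $K_\ell$ is the usual summability of cumulants. It follows from geometric moment contraction of order $\ell$ (Wu and Shao 2004), so R1 allows GARCH innovations with enough moments.

Let $\alpha\in\mathbb R^q$ be a non-random unit vector. Put $\xi_t=\alpha'\Omega^{-1}x_t(1)$ and $\sigma^2=E[\xi_t^2u_t^2]$.

**Theorem 1 (Bias of the Oracle).** *Under DGP, LOC and REG,*

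$$\alpha'\big[\hat\theta_{ols}(1)-\theta_0(1)\big]=\frac1T\sum_{t=1}^T\xi_tu_t-\frac{\alpha'B}{T}+O\Big(\frac{(r+s)q}{T^2}\Big)+O_p\Big(\frac{\sqrt q}{T}\Big), \tag{5}$$

*where the third term on the right is non-random.*

The last term is always $o_p(T^{-1/2})$. To studentize, let $\hat u_t$ be the OLS residuals and use a trimmed heteroskedasticity-robust variance estimator:

$$\hat\sigma^2=\frac1T\sum_t\big(\alpha'\hat\Omega^{-1}x_t(1)\big)^2\min\big(\hat u_t^2,\sqrt{T/q}\big),\qquad t_\alpha=\frac{\sqrt T\,\alpha'[\hat\theta_{ols}(1)-\theta_0(1)]}{\hat\sigma}.$$

**Theorem 2 (Inference).** *Under DGP, LOC and REG, we have $C^{-1}\le\sigma\le C$, $\hat\sigma-\sigma\to_p0$, and $(\sigma\sqrt T)^{-1}\sum_t\xi_tu_t\to_d\mathcal N(0,1)$. If in addition*

$$r=o(T^{1/2})\qquad\text{and}\qquad sq=o(T^{3/2}), \tag{6}$$

*then $t_\alpha\to_d\mathcal N(0,1)$.*

Condition (6) holds for every support when $q=o(\sqrt T)$. The next result shows that the oracle property does not need (6).

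**Corollary 1 (Oracle Property).** *Assume DGP and the conditions of Proposition 1(a). Let the candidates be lags $1,\dots,\bar p$ of all $N=o(\sqrt T)$ series, let R1 hold with $n=N\bar p$ in place of $q$, and let $\min_{j\in S}|\theta_{0j}|\ge C^{-1}$. Take $\theta^*$ to be OLS on all candidates, fix $\tau>2/\epsilon$, and let $1\le\lambda=o(\sqrt{T/q})$. Then:*

(a) *the $t$-ratio of any non-random unit contrast of $\theta^*$ is asymptotically $\mathcal N(0,1)$;*

(b) *$P(\operatorname{sgn}\hat\theta=\operatorname{sgn}\theta_0)\to1$ and $\sqrt T\,\|\hat\theta(1)-\hat\theta_{ols}(1)\|_2\to_p0$.*

## 4. APPLICATIONS

**4.1. Scattered lags.** Let $N=1$, fix $0<|\phi|<1$, and suppose that

$$z_t=\phi z_{t-1}+\sum_{k\ge1}\eta_kz_{t-k}+\varepsilon_{1t},\qquad\|\eta\|_1+\sqrt q\,\|\eta\|_2\le c_0, \tag{7}$$

where $c_0>0$ is a sufficiently small constant depending on $\phi$.

With $\eta=0$ and arbitrary $\theta_0$, model (1) is a predictive regression on lags of an AR(1) predictor. With $y_t=z_t$, $1\in S$, and $\eta_k=\pm c_0/(2q)$ on $S\setminus\{1\}$ and zero elsewhere, it is a sparse autoregression whose support is exactly $S$.

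**Theorem 3.** *Assume DGP, REG and (7), with $b_1=E[u_t\varepsilon_{1t}]$ fixed and non-zero. Let $S$ be any set containing lag one, and let $\alpha$ select that lag. Then*

$$\alpha'\big[\hat\theta_{ols}(1)-\theta_0(1)\big]=\frac1T\sum_t\xi_tu_t-\big(c_T+o(1)\big)\,b_1\phi\,\frac rT+o_p(T^{-1/2}),$$

*with non-random $c_T\in[(1-\phi^2)/4,\,1]$. Hence $t_\alpha\to_d\mathcal N(0,1)$ if and only if $r=o(\sqrt T)$, and the estimate is $\sqrt T$-consistent if and only if $r=O(\sqrt T)$.*

**4.2. Unequal lag lengths.** Let $N=2$, let $\varepsilon_t$ be iid standard normal, fix $0<|\beta|<1$, and set

$$u_t=\sqrt{1-\beta^2}\,\varepsilon_{1t},\quad z_{2t}=\varepsilon_{2t},\quad z_{1t}=\beta z_{2,t-1}+u_t,\qquad S_1=\{1,\dots,p\},\quad S_2=\{1\}. \tag{8}$$

Here $r=2$, $s=p-1$ and $\Omega=I$. The OLS error does not depend on $\theta_0$, so the result also covers the ARDL regression of $y_t=z_{1t}$ on $p$ own lags and one strictly exogenous predictor.

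**Theorem 4.** *In design (8), let $p\le T/(\log T)^{17}$ and let $\alpha$ select $z_{2,t-1}$. Then*

$$\alpha'\big[\hat\theta_{ols}(1)-\theta_0(1)\big]=\frac1T\sum_tz_{2,t-1}u_t+\big(1+o_p(1)\big)\frac{\beta(1-\beta^2)}2\,\frac{p^2}{T^2}+o_p(T^{-1/2}).$$

*Hence $t_\alpha\to_d\mathcal N(0,1)$ if and only if $p=o(T^{3/4})$, that is, if and only if $sq=o(T^{3/2})$.*

**4.3. The cost of correct selection.** Combining these theorems with Corollary 1 gives the following.

**Corollary 2.** *Under the conditions of Corollary 1, consider either the setting of Theorem 3 with $\eta=0$ and $r/\sqrt T\to\infty$, or that of Theorem 4 with $p/T^{3/4}\to\infty$. The adaLASSO is sign consistent and has the oracle property, yet*

$$\sqrt T\,\big|\alpha'[\hat\theta(1)-\theta_0(1)]\big|\to_p\infty.$$

*The unrestricted OLS estimate of the same coefficient is $\sqrt T$-consistent and has an asymptotically standard normal $t$-ratio.*

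For example, take an AR(1) predictor with $\bar p\approx T^{0.6}$ candidate lags, and put unit coefficients on lag one and on the even lags. The initial estimator of the first coefficient has error of order $T^{-1/2}$. After the adaLASSO has removed exactly the irrelevant lags, the error is of order $T^{-0.4}$. There is no gain in asymptotic variance either, since $\xi_t=\varepsilon_{1,t-1}$ in both regressions.

## 5. CONCLUSION

For the processes studied here, the oracle can contain almost as many regressors as there are observations, provided its support has a small boundary in the sense of (6). Both parts of that condition are sharp, and both $r$ and $s$ can be read off a selected model. When they are large, keeping irrelevant lags can be what makes inference valid.

Necessity is proved for the designs of Section 4 and is not claimed for every process. Under strict exogeneity, for instance, there is no bias at all. The results also do not cover $q$ proportional to $T$, unit roots, pervasive factors in a growing cross-section, or innovations with few moments.

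## APPENDIX A. PROOFS

Let $J$ be the coordinate projection onto $S$, so that $\Omega=J\Psi'\Psi J$. Let $G$ be $\Omega^{-1}$ padded with zeros. Put $\zeta=q/T$ and $\rho=r+s+\sqrt q$.

Envelopes satisfy $g_{A_1A_2}\le g_{A_1}*g_{A_2}$, and the weight $\min(|v|,\sqrt q)$ is subadditive. By Young's inequality, $\|\cdot\|_*$ is therefore a Banach algebra norm that dominates the operator norm. In particular, under LOC the eigenvalues of $\Omega$ lie in $[C^{-1},C]$.

*Proof of Proposition 1.* We use the theorem of Jaffard (1990): if a matrix indexed by $\mathbb Z^2$ is invertible on $\ell^2$ and has entries $O((1+|i-j|)^{-\nu})$ with $\nu>2$, then the entries of its inverse have the same decay.

(a) The spectral bound shows that $\Psi$ and $\Omega+I-J$ have uniformly bounded inverses on $\ell^2$. Both matrices have the required decay, uniformly in $T$. To obtain a constant that is uniform in $T$, place the strips $\{1,\dots,N_T\}\times\mathbb Z$ side by side in $\mathbb Z^2$. Then apply the theorem once to each of the two resulting block-diagonal matrices, completed by the identity. Finally, an envelope $C(1+|v|)^{-\nu}$ with $\nu>2$ gives a bound on $\|\cdot\|_*$ that does not depend on $q$.

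(b) In a Banach algebra, $\|(A+H)^{-1}-A^{-1}\|\le2\|A^{-1}\|^2\|H\|$ whenever $\|A^{-1}\|\|H\|\le1/2$. Apply this first to $\Psi$ or $\Psi^{-1}$, and then to $\Omega$ in the algebra of matrices supported on $S\times S$. ∎

*Proof of Proposition 2.* We have $\Gamma=G\Psi'\Psi$, and stationarity gives $\chi_h=\sum_{j\in S}\Gamma(j,j+(0,h))$. For $i\in S$, $\Gamma(j,i)=1\{i=j\}$. This proves (4).

The sum in (4) has at most $\min(q,hr)\le(r+\sqrt q)\min(h,\sqrt q)$ terms. Hence

$$\Big(\sum_{h\ge1}\chi_h^2\Big)^{1/2}\le(r+\sqrt q)\|\Gamma\|_*\le C(r+\sqrt q).$$

For a unit vector $\alpha$, put $a=\Psi G\alpha$, so that $\xi_t=\sum_ia(i)\varepsilon_t[i]$ and $\|a\|_2\le C$. Then

$$\alpha'B=\sum_{h=1}^T(1-h/T)\,\chi_h\sum_cb_c\,a(c,h), \tag{9}$$

and the Cauchy–Schwarz inequality finishes the proof. ∎

Let $\Pi=\Psi G\Psi'$. This is the orthogonal projection onto the range of $\Psi J$. Its rows and columns vanish at sites with lag at most zero. For a matrix $A$ put $\mu_A(v)=\sum_i|A(i+v,i)|$, and write $\mu=\mu_\Pi$. The first lemma says that the off-diagonal part of $\Pi$ is controlled by the boundary of $S$.

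**Lemma 1.** *Under LOC, $\sum_vg_\Pi(v)\le C$, $\sum_v\mu(v)\le Cq$, and $\sum_{v\ne0}\mu(v)^2\le C\rho^2$.*

*Proof.* The function $\mu_{A_1A_2}$ is bounded by both $g_{A_1}*\mu_{A_2}$ and $\mu_{A_1}*g_{A_2}$. Together with $\mu_G\le qg_G$ and LOC, this gives the first two bounds.

Since $(I-\Pi)\Psi J=0$,

$$(I-J)\Pi=[(I-J)\Psi J]\,G\Psi',\qquad(I-\Pi)J=(I-\Pi)\Psi\,[(I-J)\Psi^{-1}J].$$

Moreover, $\Pi-J=(I-J)\Pi-[(I-\Pi)J]'$.

Fix a shortest lattice path from $0$ to $v$. If $i\in S$ and $i+v$ is a site of the strip outside $S$, then the translate of this path by $i$ leaves $S$ at one of its $|v|$ steps. A given step does so for at most $r+s$ values of $i$. Thus, for $A\in\{\Psi,\Psi^{-1}\}$,

$$\mu_{(I-J)AJ}(v)\le g_A(v)\min\big(q,|v|(r+s)\big)\le\rho\,g_A(v)\min(|v|,\sqrt q).$$

The right side has $\ell^2$ norm at most $C\rho$. Young's inequality gives $\|\mu_{\Pi-J}\|_2\le C\rho$, and $J$ is diagonal. ∎

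For non-random vectors $a$ and $b$ define

$$D(j,i)=\frac1T\sum_{t=1}^T\big(\varepsilon_t[j]\varepsilon_t[i]-E\,\varepsilon_t[j]\varepsilon_t[i]\big),\qquad R_m=a'(D\Pi)^mDb.$$

Let $\Lambda_F=(CF)^{2F}\max_\pi\prod_{\mathcal B\in\pi}K_{|\mathcal B|}$, where $\pi$ ranges over the partitions of $2F$ points without singletons and $C$ is sufficiently large.

**Lemma 2.** *Assume DGP, LOC and $q\le T$. Let $\|a\|_2\le C$, $\|a\|_1\le C\sqrt q$ and $\|b\|_1\le C$. Whenever the required $K_\ell$ are finite:*

(i) $E\operatorname{tr}(D\Pi)^{2M}\le\Lambda_{2M}\,q\,\zeta^M$ *and* $|ER_m|\le\Lambda_{m+1}\|a\|_1\,\zeta^{\lceil(m+1)/2\rceil}$;

(ii) $\operatorname{Var}R_m\le\Lambda_{2m+2}\,\zeta^m/T$;

(iii) *if $b$ is supported at lag zero and $a$ vanishes there, then, for $m\ge1$,*

$$|ER_m|\le\Lambda_{m+1}\,\frac\rho T\,\zeta^{\lceil(m-1)/2\rceil}.$$

*Proof.* **Step 1: expansion.** Each quantity is a weighted sum of one or two *chains* of the form

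$$\cdots D(j_2,i_2)\,\Pi(i_2,j_1)\,D(j_1,i_1).$$

The sums converge absolutely because $a$, $b$ and the entries of $\Pi$ are summable. Call $v_l=i_{l+1}-j_l$ the *jumps*, and let $F$ be the total number of factors $D$.

Write the $l$th factor as an average over $t_l$. It has two *slots*, the tail $\varepsilon_{t_l}[i_l]$ and the head $\varepsilon_{t_l}[j_l]$. Give the slot $\varepsilon_t[i]$ the *position* $i-(0,t)\in\mathbb Z^2$, which identifies the innovation in it.

The expectation of the product of the $F$ centred factors is the sum, over partitions $\pi$ of the $2F$ slots, of the products of the cumulants of the blocks. There are no singletons. Because of the centring, no block consists of exactly the two slots of one factor. In the covariance of two chains, only partitions with a block meeting both chains remain.

Regard the blocks as vertices and the factors as edges of a multigraph. If it has $V$ vertices and $Q$ components, put $d=V-Q$ and $e=F-V\ge0$. Then $e=0$ exactly when all blocks are pairs. Every component has at least two edges, so

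$$d+e=F-Q\ge\lceil F/2\rceil. \tag{10}$$

**Step 2: counting.** Fix $\pi$, the starting sites, the jumps, and the offset of each slot's position from that of the first slot in its block. Bound each cumulant by its supremum given these offsets. Summing over offsets at the end will produce $\prod_{\mathcal B}K_{|\mathcal B|}$. In a pair block only the zero offset contributes, because the innovations are white noise with identity covariance.

Let $P_{\mathcal B}$ be the position of the first slot of block $\mathcal B$. Then $j_l$ equals a constant plus the linear form

$$f_l(P)=\sum_{l'\le l}\big(P_{\mathrm{head}(l')}-P_{\mathrm{tail}(l')}\big),$$

where the sum runs along the chain containing $l$. These forms span the same space as the edge differences of the graph, and that space has dimension $V-Q=d$.

Choose a basis $\{f_l:l\in\mathcal I\}$. Any linearly independent subfamily can be included in it. The sites $(j_l)_{l\in\mathcal I}$ determine all the other sites. Given the sites, one time index in each component determines all the others, so there are at most $T^Q$ time configurations. The contribution is therefore at most

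$$T^{-(d+e)}\sum_{(j_l)_{l\in\mathcal I}}\ \prod_l\omega_l(j_l), \tag{11}$$

where $\omega_l(j)=|\Pi(j+v_l,j)|$ inside a chain and $\omega_l(j)=|a(j)|$ at its end.

Bound $\omega_l$ by its supremum for $l\notin\mathcal I$, and sum it for $l\in\mathcal I$. By Lemma 1, after summation over its jump an inner index costs $Cq$ if it is in $\mathcal I$, and $C$ otherwise. A terminal index costs no more. The number of partitions, the cumulant sums, the sums against $b$ and all factors $C^F$ are absorbed in $\Lambda_F$, and we omit them below. The resulting basic bound is

$$q^dT^{-(d+e)}. \tag{12}$$

**Step 3: proof of (i).** By (10) and (12), a chain with fixed endpoints has expectation at most $\zeta^{\lceil F/2\rceil}$ in absolute value. For the trace, sum the endpoints against $|\Pi|$, whose total mass is $O(q)$. For $ER_m$, sum them against $|a|$ and $|b|$.

**Step 4: proof of (ii).** Here $F=2m+2$, so $d+e\ge m+1$. If $e\ge1$, then (12) is at most $T^{-1}\zeta^{d+e-1}$.

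If $e=0$, some block has exactly one slot in each chain. Its position enters both terminal forms with coefficient $\pm1$, so neither form is zero.

- If the two forms are independent, put both in the basis. Together they cost $\|a\|_1^2\le Cq$ instead of $q^2$.
- If they are proportional, put one in the basis. The other terminal site is an injective function of the first. By Cauchy–Schwarz, together they cost $\|a\|_2^2\le C$ instead of $q$.

In both cases the bound is $q^{d-1}T^{-d}\le\zeta^m/T$.

**Step 5: proof of (iii).** Here $F=m+1$. There are three cases.

*Case 1: $e\ge1$.* The bound (12) is at most $T^{-1}\zeta^{d+e-1}$.

*Case 2: $e=0$ and $f_F\ne0$.* Put $f_F$ in the basis. It costs $C\sqrt q$, so the bound is $(\sqrt q/T)\zeta^{d-1}$.

*Case 3: $e=0$ and $f_F=0$.* All offsets vanish, so

$$j_l=i_1+v_1+\dots+v_{l-1}+f_l(P).$$

If all jumps are zero, then $j_F=i_1$. This site has lag zero, so $a(j_F)=0$ and the term vanishes.

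Otherwise let $v_l$ be the first non-zero jump. If $f_l=0$, then $j_l=i_1$ and the weight $\Pi(j_l+v_l,j_l)$ vanishes. If $f_l\ne0$, put it in the basis. Holding the other jumps fixed, the indices $l$ and $F$ together cost

$$\sum_{v_l\ne0}\mu(v_l)\,\big|a(i_1+v_1+\dots+v_{F-1})\big|\le C\rho,$$

by Cauchy–Schwarz and Lemma 1. There are fewer than $F$ choices of $l$, and for each the bound is $(\rho/T)\zeta^{d-1}$.

By (10), $d+e-1\ge\lceil(m-1)/2\rceil$ in all three cases. ∎

*Proof of Theorem 1.* Take $a=\Psi G\alpha$, and let $b$ have entry $b_c$ at the site $(c,0)$. These vectors satisfy all conditions of Lemma 2, including those of part (iii). Put

$$\Delta=\Omega^{-1/2}(\hat\Omega-\Omega)\Omega^{-1/2},\qquad\hat g=X(1)'U/T.$$

Since $\hat\Omega-\Omega=J\Psi'D\Psi J$ and $\hat g=J\Psi'Db$,

$$\alpha'\Omega^{-1/2}\Delta^m\Omega^{-1/2}\hat g=R_m,\qquad\operatorname{tr}\Delta^{2M}=\operatorname{tr}(D\Pi)^{2M}.$$

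Let $M=\lceil3/\epsilon\rceil$ under R1 and $M=\lceil\log T\rceil$ under R2. Under R1, $\Lambda_F$ is bounded for $F\le2M$. Under R2, $\Lambda_F\le(CF)^{2(1+\gamma)F}$. In both cases $\Lambda_F$ is bounded for each fixed $F$ that we use, and for large $T$,

$$\Lambda_F\le\zeta^{-F/8}\qquad(F\le2M). \tag{13}$$

Under R2, (13) also holds for $F\le3M$.

Lemma 2(i) gives $E\|\Delta\|^{2M}\le CT^{-2}$. Hence $\|\Delta\|^M=O_p(1/T)$ and $P(\|\Delta\|>1/2)\le C4^MT^{-2}\to0$. Lemma 2(ii) with $m=0$, applied to each coordinate with a column of $\Psi$ in place of $a$ or $b$, gives

$$E\|\hat g\|_2^2+E\|(\hat\Omega-\Omega)\Omega^{-1}\alpha\|_2^2\le C\zeta. \tag{14}$$

Expanding $(I+\Delta)^{-1}$, we obtain

$$\alpha'\big[\hat\theta_{ols}(1)-\theta_0(1)\big]=\sum_{m=0}^{M-1}(-1)^mR_m+O_p(1/T),\qquad R_0=\frac1T\sum_t\xi_tu_t.$$

Now apply Lemma 2, using boundedness of $\Lambda_F$ for $m\le4$ and (13) for $m\ge5$. The resulting series are geometric, and

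$$\sum_{m=1}^{M-1}(\operatorname{Var}R_m)^{1/2}\le C\frac{\sqrt q}T,\qquad\sum_{m=2}^{M-1}|ER_m|\le C\frac{\rho\zeta}T\le C\frac{(r+s)q}{T^2}+C\frac{\sqrt q}T.$$

It remains to evaluate $ER_1$, for which there are three partitions. The single block falls under Case 1. The pairing of head with head and tail with tail falls under Case 2. Together they contribute $O(\sqrt q/T)$. The remaining pairing contributes exactly

$$T^{-2}\sum_{t_1,t_2}E[x_{t_2}(1)'\Omega^{-1}x_{t_1}(1)]\;E[\xi_{t_2}u_{t_1}].$$

The last expectation vanishes for $t_2\le t_1$, so this equals $\alpha'B/T$. ∎

*Proof of Theorem 2.* Consider $\ell\ge2$ linear forms in the innovations, with coefficient vectors $a_1,\dots,a_\ell$. Fix the offsets, bound $a_3,\dots,a_\ell$ by their suprema, and apply Cauchy–Schwarz to $a_1$ and $a_2$. This shows that their joint cumulant is at most $K_\ell\prod_l\|a_l\|_2$ in absolute value. If the second form, and possibly some later ones, are shifted by $h$ periods, the absolute cumulants sum over $h$ to at most $K_\ell\|a_1\|_1\|a_2\|_1\prod_{l\ge3}\|a_l\|_\infty$.

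The moment-cumulant formula therefore gives

$$E\xi_t^8+Eu_t^8\le C,\qquad\sum_h\big|\operatorname{Cov}(\xi_0^2u_0^2,\xi_h^2u_h^2)\big|\le Cq.$$

Thus $\sigma\le C$, $T^{-1}\sum_t\xi_t^2u_t^2-\sigma^2\to_p0$, and $E\max_t\xi_t^2u_t^2/T\to0$. By DGP(3), $\sigma^2\ge C^{-1}\alpha'\Omega^{-1}\alpha$, which is bounded away from zero.

For a martingale difference array, the sum is asymptotically $\mathcal N(0,1)$ if the largest term tends to zero in $L^2$ and the sum of squares tends to one in probability (McLeish 1974, Theorem 2.3). This gives the limit of the linear term.

For the variance estimator, let $\|\cdot\|_T$ be the empirical $L^2$ norm, let $\hat\xi_t=\alpha'\hat\Omega^{-1}x_t(1)$, and let $\kappa(\cdot)$ clip its argument at $\pm H$, where $H=\zeta^{-1/4}$. By (14) and the bound on $\|\Delta\|$, both $\|\hat\xi-\xi\|_T$ and $\|\hat u-u\|_T$ are $O_p(\sqrt\zeta)$. Hence

$$\|(\hat\xi-\xi)\kappa(\hat u)\|_T=O_p(H\sqrt\zeta),$$

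$$\|\xi(\kappa(\hat u)-\kappa(u))\|_T^2\le2H\|\xi^2\|_T\|\hat u-u\|_T=O_p(H\sqrt\zeta),$$

$$E\|\xi(\kappa(u)-u)\|_T^2\le E[\xi_t^2u_t^4]/H^2.$$

All three bounds tend to zero, so $\hat\sigma=\|\hat\xi\kappa(\hat u)\|_T=\|\xi u\|_T+o_p(1)=\sigma+o_p(1)$.

Under (6), Proposition 2 shows that every term of (5) after the first is $o_p(T^{-1/2})$. ∎

*Proof of Corollary 1.* The full candidate set has $r=N$ and $s=0$, so (a) follows from Proposition 1(a) and Theorem 2.

Apply the proof of Theorem 1 to the full set. With probability tending to one the eigenvalues of $X'X/T$ lie in $[C^{-1},C]$. Also, $\|X'U\|_2/T$ and $\|\theta^*-\theta_0\|_2$ are $O_p(T^{-\epsilon/2})$. Therefore $\max_{j\in S}w_j=O_p(1)$, and $\min_{j\notin S}w_j/T\to_p\infty$ because $\epsilon\tau/2>1$.

Define $\tilde\theta$ to be zero off $S$, and on $S$ set

$$\tilde\theta(1)=\hat\theta_{ols}(1)-\frac\lambda{2T}\hat\Omega^{-1}\big(w_j\operatorname{sgn}\theta_{0j}\big)_{j\in S}.$$

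The correction has norm $O_p(\lambda\sqrt q/T)=o_p(T^{-1/2})$. Thus $\|\tilde\theta-\theta_0\|_2\to_p0$, and with probability tending to one $\tilde\theta$ has the correct signs. On that event it satisfies the Karush–Kuhn–Tucker equations on $S$. Since $\|X'(Y-X\tilde\theta)\|_2=o_p(T)$, it also satisfies the inequalities off $S$ with probability tending to one. Strict convexity gives $\hat\theta=\tilde\theta$. ∎

*Proof of Theorem 3.* LOC holds by Proposition 1. Since $s=0$, the third term of (5) is $o(r/T)$. It therefore suffices to show that $\alpha'B=c_Tb_1\phi r+O(\sqrt q)$.

First let $\eta=0$. For an AR(1) covariance, the linear projection of an omitted lag on the included lags involves only the nearest included lag on each side. Let $k$ be the last lag of a run, and let $\ell\in\{2,\dots,\infty\}$ be the distance to the next element of $S$. For $1\le h<\ell$, the coefficient on $z_{t-k}$ in the projection of $z_{t-k-h}$ is

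$$\phi^h\,\frac{1-\phi^{2(\ell-h)}}{1-\phi^{2\ell}}.$$

These are the only non-zero terms in (4). Hence $0\le\chi_h/\phi^h\le r$ and $\chi_1/\phi\ge r/(1+\phi^2)\ge r/2$.

Next, $\xi_t$ is the residual of $z_{t-1}$ on the other regressors, divided by its variance. Let $\ell_1\in\{1,\dots,\infty\}$ be the distance from lag one to the next element of $S$. Then $a(h)=\phi^{h-1}/\sum_{0\le j<\ell_1}\phi^{2j}$ for $1\le h\le\ell_1$, and $a(h)=0$ otherwise. By (9), $\alpha'B=c_Tb_1\phi r$ with

$$c_T=\sum_{h=1}^{\min(T,\ell_1)}\Big(1-\frac hT\Big)\frac{\chi_h}{r\phi^h}\,\frac{\phi^{2h-2}}{\sum_{0\le j<\ell_1}\phi^{2j}}.$$

The terms are non-negative and sum to at most one. For $T\ge2$ the first term is at least $(1-\phi^2)/4$.

For general $\eta$, mark the quantities at $\eta=0$ by a circle. The identity $\Psi-\Psi^\circ=\Psi\big((\Psi^\circ)^{-1}-\Psi^{-1}\big)\Psi^\circ$ and Young's inequality show that the envelope of $\Psi-\Psi^\circ$ has $\ell^2$ norm $O(\|\eta\|_2)=O(q^{-1/2})$. The same bound then holds for $G-G^\circ=G(\Omega^\circ-\Omega)G^\circ$, for $\Gamma-\Gamma^\circ$, and for $\Psi G-\Psi^\circ G^\circ$.

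By (4), $\|\chi-\chi^\circ\|_2\le C\sqrt q$. Since $a$ is a column of $\Psi G$, $\|a-a^\circ\|_2\le Cq^{-1/2}$. As $\|\chi^\circ\|_2\le Cq$, formula (9) gives $|\alpha'(B-B^\circ)|\le C\sqrt q$.

This proves the expansion. The two equivalences follow from the first part of Theorem 2, by passing to subsequences along which $c_Tr/(\sigma\sqrt T)$ converges in $[0,\infty]$. ∎

*Proof of Theorem 4.* The series $z_{1t}$ is iid standard normal. Let $Z=(z_{1t})_{t=1}^T$, let $\mathsf P$ be the sample projection onto its first $p$ lags, and in this proof put $\zeta=p/T$.

Apply Lemma 2 with $z_{1t}$ as the innovation, $\Psi=I$, $S=\{1,\dots,p\}$, and with $a=b$ equal to the unit vector at lag zero. Condition R2 holds with $\gamma=0$. As in the proof of Theorem 1,

$$Z'\mathsf PZ/T=\sum_{m=1}^M(-1)^{m-1}R_m+O_p(1/T).$$

By Lemma 2(i)–(ii) and (13), the fluctuations total $O_p(\sqrt p/T)$, and the means with $m\ge4$ total $O(\zeta^3)$. Only pairings contribute to the other three means.

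- Directly, $ER_1=\zeta$.
- For $R_2$, every admissible pairing is a triangle. Those with $f_3\ne0$ contribute $O(p/T^2)$ by (11). The two cyclically oriented triangles have $f_3=0$. Each leaves $(j_1,j_2)\in S^2$ free and has $T+O(p)$ time configurations. Thus $ER_2=2\zeta^2+O(\zeta^3+p/T^2)$.
- For $R_3$, connected pairings have $d=3$ and contribute $O(\zeta^3)$. Pairings with two components and $f_4\ne0$ contribute $O(p/T^2)$. The remaining three match the factors in opposite directions as $\{1,2\}\{3,4\}$, $\{1,4\}\{2,3\}$ and $\{1,3\}\{2,4\}$. They impose $j_2=0$, $j_3=j_1$ and $j_2=j_1+j_3$, respectively. These equations have $0$, $p^2$ and $p(p-1)/2$ solutions in $S^3$, each with $T^2+O(pT)$ time configurations. Thus $ER_3=\tfrac32\zeta^2+O(\zeta^3+p/T^2)$.

Consequently,

$$Z'\mathsf PZ=p-\frac{p^2}{2T}+O\Big(\frac{p^3}{T^2}\Big)+O_p(\sqrt p). \tag{15}$$

To this order, (15) agrees with the empirical residual-variance formula of Broersen and Wensink (1993).

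Let $W=(z_{2,t-1})_{t=1}^T$ and $\tilde Z=(W-\beta Z)/\sqrt{1-\beta^2}$. The vector $\tilde Z$ is standard normal and independent of the whole series $z_1$. Hence $\tilde Z'\mathsf P\tilde Z=p+O_p(\sqrt p)$ and $Z'\mathsf P\tilde Z=O_p(\sqrt p)$. Since

$$W=\beta Z+\sqrt{1-\beta^2}\,\tilde Z,\qquad U=(1-\beta^2)Z-\beta\sqrt{1-\beta^2}\,\tilde Z,$$

equation (15) yields

$$W'\mathsf PU=\beta(1-\beta^2)\big(Z'\mathsf PZ-\tilde Z'\mathsf P\tilde Z\big)+O_p(\sqrt p)=-\big(1+o(1)\big)\beta(1-\beta^2)\frac{p^2}{2T}+O_p(\sqrt p).$$

The OLS error is $W'(I-\mathsf P)U/W'(I-\mathsf P)W$, and its denominator is $T(1+o_p(1))$. This proves the expansion. The design satisfies the conditions of Proposition 1(a), so the statement about $t_\alpha$ follows from the first part of Theorem 2. ∎

*Proof of Corollary 2.* Theorems 3 and 4 give the divergence for the oracle, and Corollary 1(b) transfers it to the adaLASSO. The last assertion follows from Corollary 1(a) and the bounds on $\hat\sigma$ in Theorem 2. ∎

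## REFERENCES

Berk, K. N.: 1974, Consistent autoregressive spectral estimates, *Annals of Statistics* 2, 489–502.

Broersen, P. M. T. and Wensink, H. E.: 1993, On finite sample theory for autoregressive model order selection, *IEEE Transactions on Signal Processing* 41, 194–204.

Bryc, W., Dembo, A. and Jiang, T.: 2006, Spectral measure of large random Hankel, Markov and Toeplitz matrices, *Annals of Probability* 34, 1–38.

Fan, J. and Li, R.: 2001, Variable selection via nonconcave penalized likelihood and its oracle properties, *Journal of the American Statistical Association* 96, 1348–1360.

Gonçalves, S. and Kilian, L.: 2007, Asymptotic and bootstrap inference for AR(∞) processes with conditional heteroskedasticity, *Econometric Reviews* 26, 609–641.

Gupta, A. and Seo, M. H.: 2023, Robust inference on infinite and growing dimensional time-series regression, *Econometrica* 91, 1333–1361.

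Hammond, C. and Miller, S. J.: 2005, Distribution of eigenvalues for the ensemble of real symmetric Toeplitz matrices, *Journal of Theoretical Probability* 18, 537–566.

Jaffard, S.: 1990, Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications, *Annales de l'Institut Henri Poincaré, Analyse non linéaire* 7, 461–476.

Kock, A. B. and Callot, L.: 2015, Oracle inequalities for high dimensional vector autoregressions, *Journal of Econometrics* 186, 325–344.

Leeb, H. and Pötscher, B. M.: 2008, Sparse estimators and the oracle property, or the return of Hodges' estimator, *Journal of Econometrics* 142, 201–211.

Leonov, V. P. and Shiryaev, A. N.: 1959, On a method of calculation of semi-invariants, *Theory of Probability and Its Applications* 4, 319–329.

Lewis, R. and Reinsel, G. C.: 1985, Prediction of multivariate time series by autoregressive model fitting, *Journal of Multivariate Analysis* 16, 393–411.

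McLeish, D. L.: 1974, Dependent central limit theorems and invariance principles, *Annals of Probability* 2, 620–628.

Medeiros, M. C. and Mendes, E. F.: 2012, Estimating high-dimensional time series models, CREATES Research Paper 2012-37, Aarhus University.

Mikusheva, A. and Sølvsten, M.: 2024, Linear regression with weak exogeneity, arXiv:2308.08958.

Shaman, P. and Stine, R. A.: 1988, The bias of autoregressive coefficient estimators, *Journal of the American Statistical Association* 83, 842–848.

Stambaugh, R. F.: 1999, Predictive regressions, *Journal of Financial Economics* 54, 375–421.

Wu, W. B. and Shao, X.: 2004, Limit theorems for iterated random functions, *Journal of Applied Probability* 41, 425–436.

Zou, H.: 2006, The adaptive lasso and its oracle properties, *Journal of the American Statistical Association* 101, 1418–1429.
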